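\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem*{claim}{Claim}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Finite-Time Quaternion-based Tracking for Quadrotor UAVs: A Counterexample and a Corrected Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines the theorem of Ali, Hashim, and Jayasiri that their sliding mode law makes the position error of a quadrotor semi-globally finite-time stable under bounded wind. The theorem is false, so no proof of it at full strength exists. It fails for every choice of gains, even without wind. Moreover, some arbitrarily small bounded winds cannot be rejected exactly by any controller. We then give a short proof of a corrected theorem, which keeps the finite-time conclusion and makes it global. The correction uses a different controller, with memory and a discontinuous torque. It assumes exact acceleration and jerk signals, known bounds on the wind, the reference acceleration, and their first two derivatives, and a required thrust vector that stays away from the singular ray of the attitude extraction. The proof rests on one scalar lemma and needs no time-scale separation.
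\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{quadrotor} can counter a horizontal force only by tilting, which makes exact position tracking in wind difficult. For bounded disturbances, geometric control \cite{lee} and smoothed quaternion sliding mode control \cite{yaz} give ultimately bounded errors. Finite-time tracking on $\mathbb{SE}(3)$ is studied in \cite{vis}, and sliding mode estimation of the disturbance in \cite{ben}. Ali, Hashim, and Jayasiri \cite{ali} state a stronger result: a law built on $\tanh$ removes the position error in finite time when the wind is merely bounded.

Two known facts speak against this statement. Smoothing a switching term leaves a residual error \cite{slotine,bessa}, and a Lipschitz vector field cannot reach an equilibrium in finite time \cite{bhat}. We show that both effects occur in the closed loop of \cite{ali}.

\paragraph*{Contributions}
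Theorem~\ref{thm:false} disproves the main theorem of \cite{ali} for all gains, so the controller must change. Theorem~\ref{thm:nogo} shows that the hypothesis on the wind must change too: exact hovering with bounded torque and angular velocity forces a horizontal wind to have two bounded derivatives. Theorem~\ref{thm:main} proves global finite-time stability for a new controller. It assumes that regularity with known bounds, a uniform nonsingularity condition, and exact acceleration and jerk signals. It replaces the statement in \cite{ali} and is not a proof of it.

The components of the new controller are known. We use the dynamic extension of the thrust \cite{mistler}, the attitude extraction of \cite{ali} (see also \cite{roberts}), modified Rodrigues parameters \cite{shuster}, a second-order sliding mode \cite{levant,feng}, and iterative state steering \cite{luc}. They are combined so that the position loop has a smooth output, which the attitude loop can follow exactly. No Lyapunov function for the coupled system is needed, and the only external result in the proof is the existence theorem for differential inclusions.

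\paragraph*{Organization}
Sections~\ref{sec:pre} and \ref{sec:prob} set out the notation, the model, and the claim of \cite{ali}. Section~\ref{sec:neg} contains the negative results, and Section~\ref{sec:syn} the controller and its analysis. Section~\ref{sec:num} revisits the example of \cite{ali}, and Section~\ref{sec:con} concludes.

\section{Preliminaries and Notation}\label{sec:pre}

Let $x_I,y_I,z_I$ be the standard basis of $\mathbb{R}^3$, and let $[x]_\times y=x\times y$. A unit quaternion is written $Q=[q^\top,q_0]^\top$, with product $\odot$ and identity $Q_I$. Its rotation matrix is
\[
R(Q)=(q_0^2-\|q\|^2)\mathbb{I}_3+2qq^\top-2q_0[q]_\times ,
\]
so that $R(Q_1\odot Q_2)=R(Q_2)R(Q_1)$. For $u$ outside the ray $\mathcal{R}=\{-\lambda z_I:\lambda\ge0\}$, put
\begin{equation}\label{eq:ext}
\mathcal{Q}(u)=\frac{1}{\sqrt{2\|u\|(\|u\|+z_I^\top u)}}
\begin{bmatrix}z_I\times u\\ \|u\|+z_I^\top u\end{bmatrix}.
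\end{equation}
This is the extraction in \cite[(12)]{ali}. It is smooth off $\mathcal{R}$, and substitution gives $R(\mathcal{Q}(u))^\top z_I=u/\|u\|$.

For $q_0\ne-1$, let $\sigma=q/(1+q_0)$. Then $Q$ is a smooth function of $\sigma\in\mathbb{R}^3$, with $1+q_0=2/(1+\|\sigma\|^2)$. If $\dot Q=\frac12Q\odot[\Omega^\top,0]^\top$, differentiation gives $\dot\sigma=G(\sigma)\Omega$, where
\[
G(\sigma)=\tfrac14\big((1-\|\sigma\|^2)\mathbb{I}_3+2[\sigma]_\times+2\sigma\sigma^\top\big).
\]
The matrix $G(\sigma)$ is $(1+\|\sigma\|^2)/4$ times an orthogonal matrix, as one checks on $\sigma$ and on its orthogonal complement.

\section{Problem Formulation}\label{sec:prob}

With thrust $\mathcal{T}$, torque $\Gamma$, and wind force $F_d$, the model is
\begin{align}
\dot P&=V, & \dot V&=gz_I-\tfrac{\mathcal{T}}{m}R(Q)^\top z_I+\tfrac{F_d}{m},\label{eq:tr}\\
\dot Q&=\tfrac12Q\odot\begin{bmatrix}\Omega\\0\end{bmatrix}, & J\dot\Omega&=-[\Omega]_\times J\Omega+\Gamma.\label{eq:rot}
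\end{align}
Throughout, $m>0$ and $J=J^\top>0$ are constant. The remaining standing hypotheses of \cite{ali} are as follows.

\begin{assum}\label{as:1}
The reference $P_d$ is smooth and bounded, with bounded derivatives up to order four, and $\|F_d\|<\delta$ for a given $\delta>0$.
\end{assum}

\subsection{Error Dynamics}

Let $V_d=\dot P_d$, $\tilde P=P-P_d$, and $\tilde V=V-V_d$. For a desired attitude $Q_d$, define $\Omega_d$ by $[\Omega_d^\top,0]^\top=2Q_d^{-1}\odot\dot Q_d$. Put $\tilde Q=Q_d^{-1}\odot Q$, $\tilde R=R(\tilde Q)$, and $\tilde\Omega=\Omega-\tilde R\Omega_d$. Then $\dot{\tilde Q}=\frac12\tilde Q\odot[\tilde\Omega^\top,0]^\top$ and
\begin{align}
\dot{\tilde V}&=h-\tfrac{\mathcal{T}}{m}R(Q)^\top z_I,\qquad h:=gz_I-\dot V_d+\tfrac{F_d}{m},\label{eq:h}\\
\dot{\tilde\Omega}&=J^{-1}(\Gamma-[\Omega]_\times J\Omega)+[\tilde\Omega]_\times\tilde R\Omega_d-\tilde R\dot\Omega_d.\label{eq:om}
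\end{align}
Thus $h$ is the thrust vector per unit mass that exact tracking requires.\footnote{In \cite{ali} the factor $\frac12$ of the kinematics is printed twice, and $\tilde\Omega$ is defined as $\Omega-\Omega_d$ although \eqref{eq:om} is used. Neither point affects Section~\ref{sec:neg}.}

\subsection{The Claim under Examination}

Let $\varphi(p)=k_{s_t}p$ for $|p|<\epsilon$, and $\varphi(p)=k_{s_t}|p|^{\beta_t}\sgn p$ otherwise, where $0<\beta_t<1$. The condition $\epsilon<0$ printed in \cite{ali} evidently means $\epsilon>0$. We also allow $\epsilon=0$, which covers an empty boundary layer. With scalar functions acting entrywise, the law of \cite{ali} is
\begin{equation}\label{eq:old}
\begin{aligned}
s_t&=\tilde V+\varphi(\tilde P),\\
\mathcal{F}&=\dot V_d-\big(\operatorname{diag}(k_1,k_2,k_3)+\beta\mathbb{I}_3\big)\tanh s_t,\\
\mathcal{T}&=m\|gz_I-\mathcal{F}\|,\qquad Q_d=\mathcal{Q}(gz_I-\mathcal{F}),\\
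\Psi&=-k_\eta\tilde q+\tfrac{2\mathcal{T}}{m}[\bar q]_\times^\top R(Q)s_t,\\
\Gamma&=[\Omega]_\times J\Omega-J[\tilde\Omega]_\times\tilde R\Omega_d+J\tilde R\dot\Omega_d\\
&\quad-k_\theta(\tilde\Omega-\Psi)-k_q\tilde q+J\dot\Psi .
\end{aligned}
\end{equation}
Here $\bar q=[\tilde q_2,-\tilde q_1,-\tilde q_0]^\top$, all gains are positive, and dots denote time derivatives along the motion.

\begin{claim}[{\cite[Theorem 1]{ali}}]
Let Assumption~\ref{as:1} hold, and let $\beta>\Delta\ge\|F_d/m+k_s\tilde V\|_\infty$. Then \eqref{eq:old} makes $\tilde P$ semi-globally finite-time stable.
\end{claim}

The value of the constant $k_s$ will not matter. Any definition of finite-time stability requires that, for all sufficiently small initial errors, $\tilde P$ is identically zero after some time. We refute this consequence.

\section{Obstructions to Finite-Time Tracking}\label{sec:neg}

\begin{thm}\label{thm:false}
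Fix any gains in \eqref{eq:old} and any $\Delta\in(0,\beta)$. Let $P_d\equiv0$, and start from $P=p_0z_I$, $V=0$, $Q=Q_I$, $\Omega=0$. For every sufficiently small $p_0>0$:
\begin{enumerate}
\item[(i)] there is a constant wind, satisfying the hypotheses of the Claim, for which this state is an equilibrium;
\item[(ii)] for $F_d\equiv0$, there is a solution on $[0,\infty)$, satisfying the hypotheses of the Claim, along which $\tilde P$ vanishes on no time interval.
\end{enumerate}
Moreover, for any reference and any initial state:
\begin{enumerate}
\item[(iii)] if $\tilde P\equiv0$ on an interval, then $\|h\|=\|gz_I-\dot V_d\|$ almost everywhere on it.
\end{enumerate}
\end{thm}

\begin{proof}
Let $F_d=md\,z_I$ with $d$ constant, and put $K=k_3+\beta$. Consider motions with $P=pz_I$, $V=vz_I$, $Q=Q_I$, and $\Omega=0$. Then $s_t$ is parallel to $z_I$, and $\mathcal{F}=fz_I$ with $f=-K\tanh(v+\varphi(p))$. While $f<g$, we have $\mathcal{T}=m(g-f)$ and $Q_d=Q_I$. Hence $\Omega_d=0$, $\tilde q=0$, and $\bar q=-z_I$, which gives $\Psi\equiv0$ and $\Gamma\equiv0$. Therefore every solution of
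\begin{equation}\label{eq:vert}
\dot p=v,\qquad \dot v=d-K\tanh(v+\varphi(p))
\end{equation}
with $f<g$ is a solution of the full closed loop.

(i) Take $d=K\tanh\varphi(p_0)$. Then $(p_0,0)$ is an equilibrium of \eqref{eq:vert}, with $f=-d<g$. For small $p_0$ we have $d\le\Delta$ and $md<\delta$.

(ii) Take $d=0$. Choose a neighborhood of the origin on which $\varphi$ is continuous, $f<g$, and $|k_sv|\le\Delta$. The function $E=\frac12v^2+K\int_0^p\tanh\varphi(x)\,dx$ is positive definite, and
\[
\dot E=-Kv\big(\tanh(v+\varphi(p))-\tanh\varphi(p)\big).
\]
Since $\tanh$ is increasing and $1$-Lipschitz, $-2KE\le-Kv^2\le\dot E\le0$. For small $p_0$, the upper bound keeps the solution in the neighborhood for all time. The lower bound gives $E(t)\ge E(0)e^{-2Kt}>0$. If $p$ vanished on an interval, so would $v$ and $E$.

(iii) On such an interval $s_t=0$, so $\mathcal{T}=m\|gz_I-\dot V_d\|$. By \eqref{eq:h}, also $\mathcal{T}=m\|h\|$.
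\end{proof}

By (iii), tuning the gains after the wind is known does not help. For $P_d\equiv0$ and $F_d=md\,z_I$ with constant $d>0$, no solution settles, whatever the gains.

\begin{rem}
The argument in \cite{ali} breaks between its equations (35) and (36). That step needs $\beta s\tanh s\ge\Delta|s|$, which fails for small $s\neq0$. Its reaching-time estimate also divides by the minima of signals that are meant to reach zero.
\end{rem}

The next result concerns all controllers. It uses the familiar fact that the acceleration determines the thrust axis \cite{mellinger}.

\begin{thm}\label{thm:nogo}
Let $P_d\equiv0$ and $F_d=md(t)x_I$, with $d$ bounded and continuous. Suppose that some locally integrable inputs $\mathcal{T},\Gamma$ give $P\equiv0$ on $[t_s,\infty)$. Then $d$ has a locally absolutely continuous derivative there. If $\Omega$ and $\Gamma$ are bounded, then $\dot d$ and $\ddot d$ are essentially bounded there.
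\end{thm}

\begin{proof}
Let $b=R(Q)^\top z_I$. By \eqref{eq:rot}, $\dot b=R(Q)^\top[\Omega]_\times z_I$ is locally absolutely continuous, and $\dot b,\ddot b$ are bounded when $\Omega,\Gamma$ are. By \eqref{eq:tr}, $(\mathcal{T}/m)b=gz_I+d\,x_I$ almost everywhere on $[t_s,\infty)$. Since $\|b\|=1$ and $b,d$ are continuous,
\[
|b_3|=g/\sqrt{g^2+d^2},\qquad d=g\,b_1/b_3
\]
on the whole interval. Thus $b_3$ is bounded away from zero, and both assertions follow from the quotient rule.
\end{proof}

Hence, however small $d_0>0$ is, no input rejects $d=d_0|\sin t|$ exactly. The smooth wind $d=d_0\sin(t^2)$ cannot be rejected exactly with bounded $\Omega$ and $\Gamma$. Both winds are allowed by Assumption~\ref{as:1}.

\section{Control Synthesis}\label{sec:syn}

We replace Assumption~\ref{as:1} by the following.

\begin{assum}\label{as:2}
The reference $P_d$ is smooth and known, and there are known constants $H,\mu>0$ such that:
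\begin{itemize}
\item[B1.] $h$ has a Lipschitz derivative, and $\|h\|,\|\dot h\|,\|\ddot h\|\le H$ almost everywhere;
\item[B2.] $\operatorname{dist}(h(t),\mathcal{R})\ge2\mu$ for all $t$;
\item[B3.] $P,V,\dot V,\ddot V,Q,\Omega$ are available for feedback.
\end{itemize}
\end{assum}

For references as in Assumption~\ref{as:1}, B1 asks for two bounded derivatives of the wind, the order that Theorem~\ref{thm:nogo} forces for horizontal wind. B2 is a uniform version, including the wind, of the nonsingularity condition stated after \cite[(14)]{ali}. The signals in B3 also enter \eqref{eq:old}, because $\dot\Omega_d$ there involves $\dot s_t$ and $\ddot s_t$ \cite[(24)--(27)]{ali}. We do not claim that B2 or B3 is necessary.

\subsection{Control Design for Translation}

Fix a smooth function $\chi$ on $[0,1]$ that equals $1$ near $0$ and $0$ near $1$. Let $c$ bound the absolute values of the derivatives of orders $2,3,4$ of $\chi(\theta)$ and $\theta\chi(\theta)$. Write $r(t)=\|\tilde P(t)\|+\|\tilde V(t)\|$. Starting from $t_0=0$, put
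\[
r_j=r(t_j),\qquad \tau_j=1+cr_j/\mu,\qquad t_{j+1}=t_j+\tau_j .
\]
On $[t_j,t_{j+1}]$, with $\theta=(t-t_j)/\tau_j$, define
\begin{equation}\label{eq:plan}
\pi_j(t)=\chi(\theta)\big(\tilde P(t_j)+\tau_j\theta\,\tilde V(t_j)\big),\qquad a=\ddot\pi_j .
\end{equation}
The path $\pi_j$ starts with the current position and velocity errors and ends at rest at the origin. The signal $a$ vanishes near every $t_j$, so it is smooth. Since $\tau_j\ge1$, on $[t_j,t_{j+1}]$ we have
\begin{equation}\label{eq:a}
\|a\|,\|\dot a\|,\|\ddot a\|\le cr_j/\tau_j\le\min\{\mu,cr_j\}.
\end{equation}
Define the desired thrust vector, log-thrust, and attitude by
\[
u=h-a,\qquad \ell_d=\ln\|u\|,\qquad Q_d=\pm\mathcal{Q}(u).
\]
The sign is chosen once, so that $\tilde q_0(0)\ge0$.

By B1, B2, and \eqref{eq:a}, $\operatorname{dist}(u,\mathcal{R})\ge\mu$ and $\|u\|,\|\dot u\|,\|\ddot u\|\le H+\mu$. So $u$ stays in a fixed compact set on which $\ln\|\cdot\|$ and $\mathcal{Q}$ are smooth. The chain rule gives a constant $M$, depending only on $H$ and $\mu$, such that almost everywhere
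\begin{equation}\label{eq:M}
|\ell_d|,\ |\dot\ell_d|,\ |\ddot\ell_d|,\ \|\Omega_d\|,\ \|\dot\Omega_d\|\le M .
\end{equation}
This bound holds whatever the vehicle does.

\subsection{Control Design for Thrust and Attitude}

Let $\ell,\dot\ell$ be controller states. Put $\xi_0=\ell-\ell_d$, $\sigma=\tilde q/(1+\tilde q_0)$, and $\xi=[\xi_0,\sigma^\top]^\top\in\mathbb{R}^4$. Fix any $\kappa>0$. For $i=0,\dots,3$, let
\begin{equation}\label{eq:w}
\begin{aligned}
s_i&=\kappa\xi_i+\tfrac12\dot\xi_i|\dot\xi_i|,\\
w_i&=-\big(2\kappa+M(1+\|\sigma\|^2)\big)\sgn s_i .
\end{aligned}
\end{equation}
With $\bar w=[w_1,w_2,w_3]^\top$ and $G=G(\sigma)$, the control law is
\begin{equation}\label{eq:new}
\begin{aligned}
\mathcal{T}&=me^{\ell},\qquad \ddot\ell=w_0,\\
\Gamma&=[\Omega]_\times J\Omega-J[\tilde\Omega]_\times\tilde R\Omega_d+JG^{-1}(\bar w-\dot G\tilde\Omega).
\end{aligned}
\end{equation}
The law uses $h$ and $\dot h$, but not $\ddot h$. By \eqref{eq:h}, these are obtained from B3 as
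\begin{align*}
h&=\dot{\tilde V}+e^\ell R(Q)^\top z_I,\\
\dot h&=\ddot{\tilde V}+e^\ell R(Q)^\top(\dot\ell z_I+[\Omega]_\times z_I).
\end{align*}
There is no algebraic loop, since $\dot V$ and $\ddot V$ do not depend on the current values of $w_0$ and $\Gamma$. Substituting \eqref{eq:new} into \eqref{eq:om} and using $\dot\sigma=G\tilde\Omega$ gives
\begin{equation}\label{eq:xi}
\ddot\xi_0=w_0-\ddot\ell_d,\qquad \ddot\sigma=\bar w-G\tilde R\dot\Omega_d .
\end{equation}

Solutions are understood with $\sgn0=[-1,1]$. Between sampling times, the closed loop on $\{\tilde q_0\ne-1\}$ is then a differential inclusion whose right-hand side is upper semicontinuous, with nonempty compact convex values. Such an inclusion has local solutions, and each can be continued until it leaves every compact subset of the domain \cite[\S7]{fil}.

\subsection{Overall Stability Analysis}

The following lemma is a quantitative form of a standard fact about second-order sliding modes \cite{levant,feng}.

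\begin{lem}\label{lem}
Let $y:[0,t^*)\to\mathbb{R}$ have a locally absolutely continuous derivative, and put $s=\kappa y+\frac12\dot y|\dot y|$. Suppose that $\ddot y\sgn s\le-2\kappa$ almost everywhere on $\{s\ne0\}$. If $A\ge|y(0)|+|s(0)|/\kappa$, then $|y|\le A$, $|\dot y|\le2\sqrt{\kappa A}$, and $y(t)=0$ whenever $t\ge\sqrt{8A/\kappa}$.
\end{lem}

\begin{proof}
Since $\dot s=\kappa\dot y+|\dot y|\ddot y$, we have $\frac{d}{dt}|s|\le-\kappa|\dot y|$ almost everywhere on $\{s\ne0\}$. So $|s|$ is nonincreasing.

As long as $s(t)\ne0$, integration gives $\int_0^t|\dot y|\le|s(0)|/\kappa$, and hence $|y(t)|\le A$. On $[0,t]$ the function $\dot y$ is monotone, with slope at least $2\kappa$ in absolute value. If $|\dot y|$ is smallest at $t'\in[0,t]$, then
\[
A\ge\int_0^t|\dot y|\ge\int_0^t2\kappa|x-t'|\,dx\ge\tfrac12\kappa t^2 .
\]
Thus $s=0$ from time $\sqrt{2A/\kappa}$ at the latest.

Once $s=0$, we have $\dot y=-\sqrt{2\kappa|y|}\sgn y$. So $\sqrt{|y|}$ decreases at rate $\sqrt{\kappa/2}$ until it vanishes, which takes at most a further $\sqrt{2A/\kappa}$, and it then stays zero. Finally, $\frac12\dot y^2\le|s|+\kappa|y|\le2\kappa A$ at all times.
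\end{proof}

Let $X=(\tilde P,\tilde V,\xi,\dot\xi)$ denote the full error.

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:2} hold, let $\kappa>0$ be arbitrary, and apply \eqref{eq:plan}--\eqref{eq:new} to \eqref{eq:tr}--\eqref{eq:rot}. From every initial state, every solution extends to $[0,\infty)$, with $\mathcal{T}$ between two positive constants and $\Omega,\Gamma$ bounded. For every $\rho>0$ there are finite $\gamma(\rho)$ and $t_s(\rho)$ such that $\|X(0)\|\le\rho$ implies
\[
\|X(t)\|\le\gamma(\rho)\ \ (t\ge0),\qquad X(t)=0\ \ (t\ge t_s(\rho)).
\]
They depend only on $\rho,H,\mu,\kappa,c$, and $\gamma(\rho)\to0$ as $\rho\to0$. That is, the error is globally finite-time stable, uniformly over the admissible winds and references.
\end{thm}

\begin{proof}
\emph{Thrust and attitude.} By \eqref{eq:M}, \eqref{eq:xi}, and $\|G\|=(1+\|\sigma\|^2)/4$, we have $|\ddot\xi_i-w_i|\le M(1+\|\sigma\|^2)$. By \eqref{eq:w}, Lemma~\ref{lem} therefore applies to each $\xi_i$, with $A=2\rho+\rho^2/(2\kappa)$. As long as the solution exists,
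\begin{equation}\label{eq:inner}
|\xi_i|\le A,\qquad|\dot\xi_i|\le2\sqrt{\kappa A},\qquad\xi(t)=0\ \text{ for }t\ge N,
\end{equation}
where $N=\lceil\sqrt{8A/\kappa}\,\rceil$. Together with \eqref{eq:M}, this keeps $\tilde q_0$ away from $-1$ and bounds $\ell$, $\dot\ell$, $\Omega$, $\Gamma$, and $\dot{\tilde V}$. Since also $t_j\ge j$, the solution extends to $[0,\infty)$.

\emph{Position.} We have $u=\|u\|R(Q_d)^\top z_I$, $\mathcal{T}/m=\|u\|e^{\xi_0}$, and $R(Q)=\tilde RR(Q_d)$. So \eqref{eq:h} reads
\begin{equation}\label{eq:outer}
\ddot{\tilde P}=a+\|u\|R(Q_d)^\top\big(z_I-e^{\xi_0}\tilde R^\top z_I\big).
\end{equation}
The last term vanishes for $t\ge N$, and $t_N\ge N$. Hence on $[t_N,t_{N+1}]$ the functions $\tilde P$ and $\pi_N$ have the same second derivative and the same initial data, so they coincide. Thus $r_{N+1}=0$. Then $\pi_j\equiv0$ for all $j>N$, and $X\equiv0$ from $t_{N+1}$ on.

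\emph{Uniform bounds.} Let $\eta$ be $H+\mu$ times the maximum of $\|z_I-e^{\xi_0}\tilde R^\top z_I\|$ over the cube $|\xi_i|\le A$. By \eqref{eq:a} and \eqref{eq:outer}, $\|\ddot{\tilde P}\|\le cr_j+\eta$ on $[t_j,t_{j+1}]$. Integrating twice gives $r(t)\le B(r_j)$ on that interval, where
\[
B(x)=(2+cx/\mu)^2\big((1+c)x+\eta\big).
\]
The function $B$ is increasing, $B(x)\ge x$, and $r_0\le2\rho$. Let $\bar r$ be the $(N+1)$-fold iterate of $B$ at $2\rho$. Then $r(t)\le\bar r$ for all $t$, and
\[
t_{N+1}\le t_s(\rho):=(N+1)(1+c\bar r/\mu).
\]
By \eqref{eq:inner}, we may take $\gamma(\rho)=\bar r+2A+4\sqrt{\kappa A}$. As $\rho\to0$, we have $A\to0$, $\eta\to0$, and eventually $N=1$. Hence $\bar r\to0$ and $\gamma(\rho)\to0$.
\end{proof}

\begin{rem}
No time-scale separation is used. The gain $\kappa$ may be arbitrarily small, so the attitude transient may last for many sampling intervals. The only gain condition is \eqref{eq:M}, which does not involve the initial state. Global convergence is compatible with the topology of $\mathbb{SO}(3)$ because the law is discontinuous and stores the sign of $Q_d$.
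\end{rem}

\section{Numerical Example}\label{sec:num}

The example simulated in \cite{ali} can be settled by hand. There
\begin{align*}
P_d&=[2\sin0.3t,\ 4\sin0.15t,\ 2+0.1t]^\top,\\
F_d/m&=d(t)[1,1,1]^\top,\qquad d(t)=0.01\cos0.1t .
\end{align*}
With $g=9.81$, the difference $\|h\|^2-\|gz_I-\dot V_d\|^2$ equals
\[
d\,\big(2g+0.36\sin0.3t+0.18\sin0.15t+3d\big),
\]
which vanishes only at the isolated zeros of $d$. By Theorem~\ref{thm:false}(iii), the position error under \eqref{eq:old} vanishes on no time interval, although it may be small on a plot.

The same data satisfy B1 and B2 with $H=11$ and $\mu=4$, since $z_I^\top h\ge9.8$. Given B3, Theorem~\ref{thm:main} shows that \eqref{eq:new} tracks this reference exactly after a finite time.

\section{Conclusion}\label{sec:con}

The finite-time theorem of \cite{ali} is false, and no change of controller rescues it for winds that are merely bounded. Under Assumption~\ref{as:2}, a different law achieves global finite-time stability without time-scale separation. Its proof has two steps: the thrust vector reaches a bounded planned signal in finite time, and the next complete plan removes the position error. Measurement noise, actuator limits, and the estimation of acceleration and jerk are not treated.

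\end{document}
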